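# The optimal failure probability of benign landscapes in phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x\in\mathbb R^n$ be a fixed unit vector, observed through $y_j=|a_j\cdot x|$, $j=1,\dots,m$, with real Gaussian $a_j$. The second perturbed amplitude model of Cai, Huang, Li and Wang has no spurious local minimizer with probability $1-e^{-cm}$ when $m\ge Cn$. We determine how large $c$ can be made by changing the loss. We allow every average of a continuous function of $a_j\cdot u$, $y_j$ and $|u|$ which has polynomial growth, is coercive, decreases away from the origin, and depends on $a_j\cdot u$ at every positive radius. In this class the supremum of the exponents is
$$c_*=\tfrac12\log(2\pi/e)=0.4189\ldots$$
in every dimension $n\ge2$. For each $\epsilon>0$ and all large $m$, every such loss has a spurious local minimizer with probability at least $e^{-(c_*+\epsilon)m}$. Conversely, we construct a smooth loss, which uses the known norm of $x$, whose landscape is benign with probability at least $1-e^{-(c_*-\epsilon)m}$ when $m\ge C(\epsilon)n$.

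## 1. Introduction

### 1.1. Background

In real phase retrieval one observes
$$y_j=|a_j\cdot x|,\qquad j=1,\dots,m,$$
and looks for $\pm x$. Non-convex methods minimize a misfit, such as the average of $((a_j\cdot u)^2-y_j^2)^2$ (the intensity loss) or of $(|a_j\cdot u|-y_j)^2$ (the amplitude loss). The landscape is called *benign* if $\pm x$ are the only local minimizers and every other critical point has a direction of negative curvature. A local minimizer other than $\pm x$ is *spurious*.

Gaussian measurements determine $\pm x$ almost surely once $m\ge2n-1$ [2]. Landscape theorems, on the other hand, all carry an exceptional probability. This paper is about its smallest possible size.

### 1.2. Prior arts and connections

For the intensity loss, a benign landscape was established with probability $1-O(m^{-1})$ for $m\gtrsim n\log^3n$ complex measurements [17] and for $m\gtrsim n\log n$ real ones [7]. Modified losses reach $m\gtrsim n$ [10, 6, 5].

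Our starting point is the work of Cai, Huang, Li and Wang [4]. They consider the perturbed amplitude models
$$\frac1m\sum_{j=1}^m\Big(\sqrt{\beta|u|^2+(a_j\cdot u)^2}-\sqrt{\beta|u|^2+y_j^2}\Big)^2,\tag{PAM1}$$
$$\frac1m\sum_{j=1}^m\Big(\sqrt{\beta|u|^2+(a_j\cdot u)^2+y_j^2}-\sqrt{\beta|u|^2+2y_j^2}\Big)^2.\tag{PAM2}$$
Two features of [4] matter here. The summands depend on $|u|$ as well as on $a_j\cdot u$ and $y_j$. Also, a main reason for passing from the first model to the second is to improve the stated failure probability from $O(m^{-2})$ to $e^{-cm}$. This raises a question.

*How much further can the failure probability be reduced by redesigning the summand?*

The negative results known to us concern one loss at a time. Liu, Wang and Wu [12] show that the intensity loss is non-convex near the signal when $m=o(n\log n)$. The closest result is that of Wang, Díaz and Jiang [18]. For the nonsmooth summand $|(a_j\cdot u)^2-y_j^2|$ and fixed $n\ge4$, they prove that the probability of a spurious minimizer stays away from zero as $m\to\infty$. Kac–Rice methods [14, 16] estimate the expected number of minimizers of a given loss, and so bound probabilities from above. We know of no earlier lower bound on the failure probability that holds for a general class of losses, and of no determination of the best exponent.

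### 1.3. Our contributions

Write $u=\rho\hat u$ with $\rho=|u|$. A loss whose summand is a fixed function of $a_j\cdot u$, $y_j$ and $|u|$ has the form
$$f(u)=\frac1m\sum_{j=1}^mL_\rho(a_j\cdot\hat u,\,y_j).\tag{1.1}$$
We work with the *admissible* profiles $L$ of Definition 2.1. They include PAM1 and PAM2 for every $\beta>0$, and the amplitude and intensity losses. Throughout, the $a_j$ are i.i.d. $\mathcal N(0,I_n)$, $n\ge2$, and $x$ is a fixed unit vector.

**Theorem 1.1 (Informal).** *Let $L$ be admissible and $\epsilon>0$. For large $m$, with probability at least $e^{-(c_*+\epsilon)m}$, the loss has a local minimizer nearly orthogonal to $x$. If $L$ has quadratic growth, $m\ge Cn$ is large enough.*

In particular, the exponential bound for PAM2 cannot be improved to a superexponential one. The next result shows that the constant $c_*$ is exact.

**Theorem 1.2 (Informal).** *For each $\epsilon>0$ there is a smooth admissible loss whose landscape is benign with probability at least $1-e^{-(c_*-\epsilon)m}$ whenever $m\ge C(\epsilon)n$.*

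Together they give, for every $n\ge2$,
$$\sup_{L\text{ admissible}}\ \liminf_{m\to\infty}\,-\frac1m\log\mathbb P(f\text{ has a spurious local minimizer})=\frac12\log\frac{2\pi}e .$$

The lower bound comes from a decoy. This is a direction $v\perp x$ for which the sample looks as if $a\cdot v$, given $y$, had law $\mathcal N(0,y^2)$. No loss can detect, to second order, a rotation of $v$ towards $x$. The cheapest decoy costs $c_*$ per measurement.

The construction uses the dependence on $|u|$ in an essential way. The radius parametrizes a path of losses on the sphere, from a quadratic form to a misfit vanishing at $\pm x$.

Several ingredients are borrowed. The quadratic form uses the optimal spectral weight $1-y^{-2}$ of Mondelli and Montanari [15] and Luo, Alghamdi and Lu [13]. Our one-sided penalties are relatives of the PhaseMax constraints [1, 9]. Paths of losses are familiar from graduated non-convexity [3], and an auxiliary variable is used to remove local minima in [11]. The change of measure is the standard one of large deviation theory [8].

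**Remark 1.3.** The exponent also controls departures from Gaussianity. Suppose the $a_j$ are i.i.d. with density at most $D$ times the Gaussian one. Probabilities then grow by at most $D^m$. So if $D<\sqrt{2\pi/e}=1.52\ldots$ and $\epsilon$ is small, the loss of Theorem 1.2 is still benign with exponentially high probability.

**Remark 1.4.** Unlike PAM1 and PAM2, our loss needs the value of $|x|$. The lower bound holds even for losses with this knowledge. The constant $C(\epsilon)$ is not explicit, and the construction is not proposed for computation. We do not compute the individual exponents of PAM1 and PAM2, and we do not treat complex measurements.

### 1.4. Organization

Section 2 proves the lower bound and Section 3 gives the construction. The concentration lemmas and the explicit integrals are in the appendices.

### 1.5. Notations

By rotation invariance we take $x=e_1$. The letter $\gamma$ denotes the standard Gaussian measure or its density, and $s_+=\max(s,0)$. We write $m\gtrsim n$ for $m\ge Cn$, where $C$ may depend on the loss and on small parameters but not on $n$. A *second-order critical point* is a critical point with positive semidefinite Hessian.

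## 2. A lower bound for every admissible loss

**Definition 2.1.** A continuous function $L_\rho(z,y)$ of $\rho\ge0$, $z\in\mathbb R$, $y\ge0$, with $L_0$ independent of $z$, is *admissible* if the following hold for some $p\ge2$. Put $Q=(1+|z|+y)^p$.

- **(A1)** For each $R$ there is $C_R$ with $|L_\rho|\le C_RQ$ for $\rho\le R$.
- **(A2)** For each $\rho>0$, $L_\rho$ is not a function of $y$ alone.
- **(A3)** For some $\kappa>0$, we have $\rho^{-\kappa}(L_\rho-L_0)\le CQ$ for $0<\rho\le1$, and $\limsup_{\rho\to0}\rho^{-\kappa}(L_\rho-L_0)<0$ for a.e. $(z,y)$.
- **(A4)** We have $L_\rho\ge-CQ$ for all $\rho$, and $L_\rho\to\infty$ as $\rho\to\infty$ for a.e. $(z,y)$.

PAM1 is admissible with $p=2$ and $\kappa=1$; the limit in (A3) is $-2y\sqrt{\beta+z^2}$. PAM2 is admissible with $p=\kappa=2$; the limit is $-(\sqrt2-1)z^2-(3/\sqrt2-2)\beta$. For the amplitude and intensity losses, $(p,\kappa)$ is $(2,1)$ and $(4,2)$ respectively.

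**Theorem 2.1.** *Let $L$ be admissible, $0<\epsilon<1$ and $n\ge2$. There is $m_0$ such that for $m\ge m_0$, with probability at least $e^{-(c_*+\epsilon)m}$, the loss (1.1) has a local minimizer $u\ne0$ with $|u\cdot x|\le\epsilon|u|$. If $p=2$, one can take $m_0=C(L,\epsilon)\,n$.*

### 2.1. A design with a decoy direction

Let $\nu_*$ be the law of
$$a=(\iota y,\ yw,\ b_3,\dots,b_n).$$
Here $\iota$ is a uniform sign, $y>0$ has density $2ye^{-y^2}$, the variables $w,b_3,\dots,b_n$ are standard Gaussian, and all are independent. The first two coordinates have joint density $(2\pi)^{-1/2}e^{-y^2-w^2/2}$. Hence
$$\log\frac{d\nu_*}{d\gamma}=c_*+\frac12(y^2-1)(w^2-1),\tag{2.1}$$
which has mean $c_*$ under $\nu_*$.

Let $0<\eta<1/2$. An *$\eta$-perturbation* is a smooth function $\psi(y,w,b_3)$ whose derivatives in $w$ are bounded and which satisfies
$$|\psi|\le\eta,\qquad \int\psi\,\gamma(w)\,dw=0.$$
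The variable $b_3$ is absent if $n=2$. Set
$$\nu^\psi=(1+\psi)\nu_*,\qquad F^\psi(u)=\mathbb E_{\nu^\psi}L_{|u|}(a\cdot\hat u,y).$$
The function $F^\psi$ is continuous. It depends only on $u_1,u_2,u_3$ and $|(u_4,\dots,u_n)|$, in the same way for all $n\ge4$. In the next three lemmas we may therefore assume $n\le4$. Let $H=\{u:u_1=0\}$.

### 2.2. The regimes $|u|\ll1$ and $|u|\gg1$

**Lemma 2.1.** *There are an annulus $\mathcal A=\{u\in H:\rho_1\le|u|\le\rho_2\}$, with $\rho_1>0$, and a number $\eta_0>0$ such that, for every $\eta_0$-perturbation $\psi$, all minimizers of $F^\psi$ on $\mathcal A$ satisfy $\rho_1<|u|<\rho_2$.*

*Proof.* Let $\hat u\in H$. Under $\nu_*$, given $y$, the variable $a\cdot\hat u$ is centered Gaussian with variance $1-\hat u_2^2+\hat u_2^2y^2$. So $(a\cdot\hat u,y)$ has a positive density which depends continuously on $\hat u$.

Fatou's lemma and (A3) give $F^0(\rho\hat u)<F^0(0)$ for small $\rho$. Fatou's lemma and (A4), applied along sequences $\rho_i\to\infty$, $\hat u_i\to\hat u$, show that $F^0\to\infty$ at infinity in $H$. Thus the minimizers of $F^0$ on $H$ form a compact set not containing $0$. Choose $\mathcal A$ with this set in its relative interior. By (A1), $|F^\psi-F^0|\le C\eta_0$ on $\mathcal A$, and the claim follows for small $\eta_0$. ∎

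### 2.3. The regime $u\cdot e_1=0$: lowering the minimum

**Lemma 2.2.** *For every $0<\eta\le\eta_0$ there is an $\eta$-perturbation with $\min_{\mathcal A}F^\psi<\min_{\mathcal A}F^0$.*

*Proof.* Let $\rho\hat u$ minimize $F^0$ on $\mathcal A$. By orthogonal invariance of $(b_3,\dots,b_n)$, we may assume $\hat u=\hat u_2e_2+\hat u_3e_3$ with $\hat u_3\ge0$. Below, $\phi$ is smooth and compactly supported in $\{y>0\}$. In both cases we finish by multiplying $\phi$ by a small positive number, so that $|\psi|\le\eta$.

*Case $\hat u_2\ne0$.* By (A2), the continuous function $L_\rho(\hat u_2yw+\hat u_3b_3,y)$ has a non-zero distributional derivative in $w$. Take $\psi=w\phi-\partial_w\phi$, so that $\psi\gamma=-\partial_w(\phi\gamma)$. For a suitable $\phi(y,w,b_3)$ we get $F^\psi(\rho\hat u)<F^0(\rho\hat u)$.

*Case $\hat u=e_3$.* Let $u(\alpha)=\rho(e_3\cos\alpha+e_2\sin\alpha)$ and $\psi=\phi(y,b_3)\sin w$. Then $F^\psi(u(0))=F^0(u(0))$. The Gaussian density in the previous proof shows that $F^0(u(\alpha))$ is even in $\alpha$ and differentiable at $0$. In $F^\psi-F^0$, substitute $b_3=(z-yw\sin\alpha)/\cos\alpha$ and differentiate. This gives
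$$\frac{d}{d\alpha}F^\psi(u(\alpha))\Big|_{\alpha=0}=-\mathbb E[w\sin w]\ \mathbb E\Big[y\int L_\rho(z,y)\,\partial_z\big(\phi(y,z)\gamma(z)\big)\,dz\Big].$$
Since $\mathbb E[w\sin w]=e^{-1/2}$, condition (A2) makes this non-zero for a suitable $\phi$. So $F^\psi(u(\alpha))<F^0(u(0))$ for some $\alpha$. ∎

### 2.4. The regime $|\hat u\cdot e_1|\ll1$: positive curvature

We now let the perturbation decay along the Ornstein–Uhlenbeck flow. The minimum must increase at some time, and its rate of increase turns out to be the curvature towards $e_1$.

**Lemma 2.3.** *For every $0<\eta\le\eta_0$ there are an $\eta$-perturbation $\psi$ and a compact set $U\subset\{\rho_1\le|u|\le\rho_2,\ |u_1|\le\epsilon|u|\}$ such that*
$$\min_{\partial U}F^\psi>\min_UF^\psi.$$
*If $n=4$, the set $U$ is invariant under $u_4\mapsto-u_4$.*

*Proof.* Start from the perturbation $\psi$ of Lemma 2.2 and put
$$\psi_s(y,w,b_3)=\int\psi\big(y,\,e^{-s}w+\sqrt{1-e^{-2s}}\,w',\,b_3\big)\gamma(w')\,dw'.$$
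These are $\eta$-perturbations, with derivatives in $w$ bounded uniformly in $s$. They solve $\partial_s\psi_s=\partial_w^2\psi_s-w\,\partial_w\psi_s$ and tend to $0$ pointwise as $s\to\infty$.

Write $F_s=F^{\psi_s}$ and $V(s)=\min_{\mathcal A}F_s$. By Cauchy–Schwarz, $F_s\to F^0$ uniformly on $\mathcal A$, so $V(\infty)>V(0)$. The function $V$ is Lipschitz because $|\partial_s\psi_s|\le C(1+|w|)$. Hence there is $s>0$ at which $V'(s)$ exists and is positive. Fix it.

If $u$ minimizes $F_s$ on $\mathcal A$, the non-negative function $s'\mapsto F_{s'}(u)-V(s')$ vanishes at $s$. Therefore $\partial_sF_s(u)=V'(s)$ at every minimizer. For small $\eta_1>0$, it follows that the set
$$\mathcal N=\{u\in\mathcal A:F_s(u)\le V(s)+\eta_1\}$$
lies in the relative interior of $\mathcal A$, and that $\partial_sF_s\ge V'(s)/2$ on it.

For $u\in\mathcal A$ define the rotated point
$$u^\alpha=(u_2\sin\alpha,\ u_2\cos\alpha,\ u_3,\dots,u_n).$$
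Passing from $a\cdot u$ to $a\cdot u^\alpha$ replaces $w$ by $\iota\sin\alpha+w\cos\alpha$. Under $\nu^{\psi_s}$, given $y$ and the $b_i$, the sign $\iota$ is uniform and independent of $w$, and $w$ has density $P=(1+\psi_s)\gamma$. So $\iota\sin\alpha+w\cos\alpha$ has density
$$\frac1{2\cos\alpha}\sum_\pm P\Big(\frac{w\pm\sin\alpha}{\cos\alpha}\Big)=P+\frac{\alpha^2}2(P'+wP)'+O\big(|\alpha|^3e^{-w^2/4}\big).$$
Moreover $(P'+wP)'=(\gamma\,\partial_w\psi_s)'=\partial_sP$. Integrating against $L$ gives, uniformly on $\mathcal A$,
$$F_s(u^\alpha)=F_s(u)+\frac{\alpha^2}2\,\partial_sF_s(u)+O(|\alpha|^3).$$
No derivative of $L$ was used. For some $0<\alpha_0\le\epsilon$ we conclude that
$$F_s(u^\alpha)\ge F_s(u)+\tfrac18V'(s)\alpha^2,\qquad u\in\mathcal N,\ |\alpha|\le\alpha_0.\tag{2.2}$$
In particular $u_2\ne0$ on $\mathcal N$, since otherwise $u^\alpha=u$.

Let $U=\{u^\alpha:u\in\mathcal N,\ |\alpha|\le\alpha_0\}$. The map $(u,\alpha)\mapsto u^\alpha$ is a homeomorphism from $\{u\in H:u_2\ne0\}\times(-\frac\pi2,\frac\pi2)$ onto $\{u_2\ne0\}$. So at a boundary point $u^\alpha$ of $U$, either $F_s(u)=V(s)+\eta_1$ or $|\alpha|=\alpha_0$. By (2.2), $\min_{\partial U}F_s>V(s)=\min_UF_s$. The lemma holds with $\psi_s$. ∎

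*Proof of Theorem 2.1.*

1. Choose $\eta$ small, and let $\psi$ and $U$ be given by Lemma 2.3 in dimension $\min(n,4)$. If $n>4$, replace $U$ by its preimage under $u\mapsto(u_1,u_2,u_3,|(u_4,\dots,u_n)|)$. The gap $\min_{\partial U}F^\psi-\min_UF^\psi$ is bounded below independently of $n$.

2. Let $E$ be the event $\min_{\partial U}f>\min_Uf$. On $E$, the loss has a local minimizer in the interior of $U$. Suppose the $a_j$ are drawn from $\nu=\nu^\psi$. By Lemma A.1, $E$ has probability at least $3/4$ for $m\ge m_0$, with $m_0=Cn$ if $p=2$.

3. By (2.1), $\mathbb E_\nu\log(d\nu/d\gamma)\le c_*+C\eta$, which is at most $c_*+\epsilon/2$ for small $\eta$. This logarithm involves only three coordinates. So for $m$ large, uniformly in $n$,
$$\sum_j\log\frac{d\nu}{d\gamma}(a_j)\le(c_*+3\epsilon/4)m$$
with $\nu^{\otimes m}$-probability at least $3/4$.

4. Intersecting the two events gives
$$\gamma^{\otimes m}(E)\ge\tfrac12e^{-(c_*+3\epsilon/4)m}\ge e^{-(c_*+\epsilon)m}$$
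for large $m$. ∎

## 3. Losses that approach the exponent $c_*$

**Theorem 3.1.** *For every $0<\epsilon<c_*$ there are an admissible profile $L$ with $p=2$ and a constant $C$, both independent of $n$ and $m$, with the following properties. The loss (1.1) is $C^\infty$ on $\mathbb R^n$. If $|x|=1$ and $m\ge Cn$, then with probability at least $1-e^{-(c_*-\epsilon)m}$:*

1. *the global minimizers are $\pm x$, and the Hessian is positive definite there;*
2. *the origin is a local maximizer with negative definite Hessian;*
3. *at every other critical point the Hessian has a negative eigenvalue.*

We first work on the unit sphere, with summands $g(z,y)$ that are even in $z$. Up to sign, a unit vector is
$$\hat u=te_1+\sigma v,\qquad t=\cos\theta,\quad\sigma=\sin\theta,\quad0\le\theta\le\tfrac\pi2,\quad v\perp e_1,\quad|v|=1.$$
Put $X=a\cdot e_1$ and $W=a\cdot v$, so that $y=|X|$ and $z=tX+\sigma W$. Brackets $\langle\cdot\rangle$ denote the average over the $m$ measurements. The standard bound on the norm of a Gaussian matrix shows that for $m\ge n$, with probability at least $1-e^{-2m}$,
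$$\langle(a\cdot\xi)^2\rangle\le16|\xi|^2\qquad\text{for all }\xi\in\mathbb R^n.\tag{3.1}$$

For $0<\delta<1$, let $\chi$ be a smooth convex function which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has $\chi'=1$ on $[\delta,\infty)$. We use a spectral summand, a barrier and a misfit:
$$S=(z^2-y^2)\Big(\frac1{y^2+\delta}-1\Big),\qquad B_k=\chi\Big(\frac{z^2-k^2y^2}{y^2+\delta}\Big),\qquad M=\Psi\Big(\frac{z^2-y^2}{1+y^2}\Big).$$
Here $1<k\le\sqrt2$ and $\Psi(s)=h\sqrt{h^2+s^2}-h^2$, with $h>0$. All three vanish when $|z|=y$.

Critical points will be excluded with the operator
$$Ng=\frac t\sigma\,\partial_\theta g+\frac{1-2t^2}{\sigma^2}\,g=\frac{t(tz-X)\,\partial_zg+(1-2t^2)g}{\sigma^2},\qquad\theta>0.$$
At a critical point of $\langle g\rangle$ on the sphere,
$$\langle Ng\rangle=\frac{1-2t^2}{\sigma^2}\langle g\rangle.\tag{3.2}$$
Direct computation gives $N(z^2-y^2)=W^2-X^2$. Hence
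$$NS=S|_{\theta=\pi/2}\qquad\text{for every }\theta>0.\tag{3.3}$$

### 3.1. The regime $\theta\ll1$: convexity of the misfit

**Lemma 3.1.** *There are absolute constants $h>0$ and $0<\theta_1<\pi/4$ such that for $m\gtrsim n$, with probability at least $1-e^{-0.7m}$, the bound (3.1) holds and $\partial_\theta^2\langle M\rangle>0$ for all $v$ and all $0\le\theta\le\theta_1$.*

*Proof.* For small $b>0$ there is a Lipschitz function $0\le T(X,W)\le2$, supported in $D=\{b\le|X|,|W|\le1/b\}$, with $\mathbb Ee^{-T}\le e^{-1}$. Apply Lemma B.1 with $K=1$ and $\eta=0.1$. With the stated probability, for every $v$, at least $m/20$ of the pairs $(X_j,W_j)$ lie in $D$.

Let $s=(z^2-y^2)/(1+y^2)$. Then
$$\partial_\theta^2M=\Psi''(s)(\partial_\theta s)^2+\Psi'(s)\,\partial_\theta^2s.$$
We have $|\Psi'|\le h$ and $|\partial_\theta^2s|\le2(X^2+W^2)$. By (3.1), the second term has average at least $-64h$.

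The first term is non-negative. On $D$, at $\theta=0$, we have $s=0$ and $|\partial_\theta s|=2|XW|/(1+X^2)\ge b^2$. For $\theta\le\theta_1(b,h)$ we therefore have $|s|\le h$ and $|\partial_\theta s|\ge b^2/2$ on $D$. Since $\Psi''\ge1/3$ on $[-h,h]$,
$$\partial_\theta^2\langle M\rangle\ge b^4/240-64h.$$
Choose $h$ small, and then $\theta_1$. ∎

We fix these constants and put $k_1=1/\cos\theta_1\in(1,\sqrt2)$.

### 3.2. The regime $t\ge1/k$: monotonicity of the barrier

**Lemma 3.2.** *Let $1/k\le t<1$. For every measurement, $\partial_\theta B_k\ge0$, with strict inequality if $B_k>0$. When $k=\sqrt2$, the same is true of $NB_k$.*

*Proof.* Both expressions vanish if $|z|\le ky$. Suppose $|z|>ky$. Then $\chi'>0$ and $t|z|>y$, so
$$\sigma\,\partial_\theta B_k=\frac{2\chi'\,z(tz-X)}{y^2+\delta}>0.$$
For $k=\sqrt2$, use $1-2t^2\le0$ and $\chi(s)\le s\chi'(s)$ to get
$$\sigma^2NB_{\sqrt2}\ge\frac{\chi'}{y^2+\delta}\big(z^2-2t|z|y+(4t^2-2)y^2\big).$$
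The last factor is strictly increasing in $|z|\ge\sqrt2y$. At $|z|=\sqrt2y$ it equals $2\sqrt2\,t(\sqrt2t-1)y^2\ge0$. ∎

### 3.3. The regime $t\le1/k$: estimates with the sharp exponent

**Lemma 3.3.** *Let $0<\eta<c_*/5$. There are $\delta,c_0>0$ such that for $m\gtrsim n$, with probability at least $1-2e^{-(c_*-4\eta)m}$, the following hold for all $v$.*

1. *If $t\le1/\sqrt2$, $0\le q\le1$ and $g=(1-q)S+qB_{\sqrt2}$, then $\max\{\langle g\rangle,\langle Ng\rangle\}\ge3c_0$.*
2. *If $k_1\le k\le\sqrt2$ and $t\le1/k$, then $\langle B_k\rangle\ge3c_0$.*

*Proof.* (1) First consider the limiting functions with $\delta=0$ and $\chi(s)=s_+$. We claim that for each $(q,\theta)\in[0,1]\times[\frac\pi4,\frac\pi2]$ there are $\mu>0$ and $T\in\{\mu g,\mu Ng\}$ with
$$\mu(1-q)<\tfrac12,\qquad\mathbb Ee^{-T}<e^{-(c_*-\eta)}.\tag{3.4}$$
If $q<1$, take $\mu=(1-\eta)/(2(1-q))$. Lemma B.3 with $\lambda=q/(1-q)$ and Jensen's inequality give $\mathbb Ee^{-T}\le e^{-(1-\eta)c_*}$ for one of the two choices. This suffices because $c_*<1$. If $q=1$, take $T=\mu g$ with $\mu$ large and use Lemma B.2.

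Next we perturb $(q,\theta,\delta)$. For all $\delta\ge0$ we have
$$S\ge-1-X^2-W^2,\qquad NS\ge-1-X^2-W^2,\qquad B_{\sqrt2}\ge0,\qquad NB_{\sqrt2}\ge-1.$$
The last bound uses $tz(tz-X)\ge-X^2/4$ and $t^2\le1/2$. Thus, near $(q,\theta,0)$, the function $e^{-T}$ is dominated by $Ce^{b(X^2+W^2)}$ with some $b<1/2$. It also converges almost everywhere as the parameters tend to $(q,\theta,0)$. By dominated convergence, (3.4) persists in a neighborhood, with the same $\mu$ and the same choice of $T$. A finite cover now gives one $\delta>0$ and one $\mu_*$ such that (3.4) holds for all $(q,\theta)$, with some $\mu\le\mu_*$.

Fix this $\delta$. The derivatives $\partial_z^2S$ and $\partial_z^2B_k$ are bounded, since $z^2\le3(y^2+\delta)$ wherever $\chi''\ne0$. It follows that the families $\mu g$ and $\mu Ng$, with parameters $(q,\theta,\mu)$, satisfy the regularity assumptions of Lemma B.1. Apply that lemma, with $K=c_*-\eta$, to all members satisfying (3.4) with $\mu\le\mu_*$. We obtain $\max\{\langle g\rangle,\langle Ng\rangle\}\ge\eta/\mu_*$.

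(2) The function $\mathbb Ee^{-\mu B_k}$ is continuous in $(k,\theta)$. As $\mu\to\infty$ it decreases to $\mathbb P(|z|\le ky)$, which is less than $e^{-c_*}$ by Lemma B.2. By compactness, one $\mu$ gives $\mathbb Ee^{-\mu B_k}\le e^{-c_*}$ on the whole range. Lemma B.1 yields $\langle B_k\rangle\ge\eta/\mu$.

Take $3c_0=\eta/\max(\mu,\mu_*)$. ∎

### 3.4. A path of losses on the sphere

Join the following four families end to end:

- (I) $B_{k_1}+qM$, with $q$ going from $1$ to $0$;
- (II) $B_k$, with $k$ going from $k_1$ to $\sqrt2$;
- (III) $(1-q)S+qB_{\sqrt2}$, with $q$ going from $1$ to $0$;
- (IV) $S-q(1+z^2+y^2)$, with $q$ going from $0$ to $1+1/\delta$.

By pausing at the junctions we obtain a smooth path $g_r$, $r\ge0$, which is constant for $r\le1$ and for $r\ge2$. It satisfies
$$|g_r|+|\partial_rg_r|\le C(1+z^2+y^2).\tag{3.5}$$
Since $S\le z^2/\delta+y^2$, we also have $g_r<0$ for $r\ge2$. Put $G_r(\hat u)=\langle g_r\rangle$.

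**Theorem 3.2.** *On the events of Lemmas 3.1 and 3.3, the following hold on the sphere.*

1. *No $G_r$ has a second-order critical point with $0<G_r\le2c_0$.*
2. *The only critical points of $G_0$ with $G_0\le2c_0$ are $\pm e_1$. There $G_0=0$ and the Hessian is positive definite.*

*Proof.* We begin with family (I) and $q>0$. If $\theta\ge\theta_1$, the value is at least $3c_0$ by Lemma 3.3(2). Since $\partial_\theta M=0$ at $\theta=0$, Lemmas 3.1 and 3.2 give $\partial_\theta G_r>0$ for $0<\theta\le\theta_1$. At $\theta=0$, both $\langle B_{k_1}\rangle$ and $\langle M\rangle$ attain their minimum $0$, and the second has positive definite Hessian. This proves (2), and (1) for this family.

For the remaining families, suppose there is a second-order critical point with $0<G_r\le2c_0$. Since $G_r(\pm e_1)\le0$, we have $\theta>0$.

*Family (II).* Lemma 3.3(2) forces $t>1/k$. Some measurement has $B_k>0$, so Lemma 3.2 gives $\partial_\theta G_r>0$. This is a contradiction.

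*Family (III), $t\le1/\sqrt2$.* By (3.2), $\langle Ng_r\rangle\le G_r\le2c_0$. This contradicts Lemma 3.3(1).

*Family (III), $t>1/\sqrt2$.* By (3.2), $\langle Ng_r\rangle<0$. On the other hand, Lemma 3.3(1) at $q=0$, $t=0$, together with (3.3), gives $\langle NS\rangle>0$ at every angle. Lemma 3.2 gives $\langle NB_{\sqrt2}\rangle\ge0$. This is again a contradiction.

*Family (IV).* Here $G_r$ is a quadratic form plus a constant. Its second-order critical points on the sphere are global minimizers. So $G_r\le G_r(e_1)\le0$, a contradiction. ∎

### 3.5. The radius as the parameter of the path

Let $\tau(\rho)=\rho^2-1-\log\rho^2$. This function is non-negative and tends to infinity at $0$ and at $\infty$. Its only critical point is $\rho=1$, where $\tau=0$ and $\tau''=4$.

By (3.5) there is a constant $\delta_1>0$ such that $\delta_1|\partial_rG_r|\le c_0/2$ whenever (3.1) holds. Choose $R>1$ with $\delta_1\tau(R)\ge2$. Let $\Gamma$ be a smooth non-decreasing function which vanishes on $[0,R]$ and tends to infinity. Define $L_0=0$ and
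$$L_\rho(z,y)=e^{-\tau(\rho)}\big(g_{\delta_1\tau(\rho)}(z,y)-c_0\big)+\Gamma(\rho).\tag{3.6}$$

*Proof of Theorem 3.1.* Take $\eta=\epsilon/5$ and the profile (3.6). For $m\gtrsim n$, the events of Lemmas 3.1 and 3.3 hold together with probability at least $1-e^{-(c_*-\epsilon)m}$. Step 1 is deterministic, and the other steps take place on these events.

1. *Admissibility and the origin.* Recall that $e^{-\tau}=\rho^2e^{1-\rho^2}$. Conditions (A1) and (A4) follow from (3.5). Every $g_r$ depends on $z$, which gives (A2). Condition (A3) holds with $\kappa=2$ and limit $e(g_2-c_0)<0$. Near the origin,
$$f(u)=e^{1-|u|^2}\,|u|^2\big(G_2(\hat u)-c_0\big),$$
and $|u|^2(G_2(\hat u)-c_0)$ is a negative definite quadratic form in $u$. So $f$ is smooth on $\mathbb R^n$, and assertion (2) holds.

2. *The regime $\rho>R$.* Here $\partial_\rho f=\tau'e^{-\tau}(c_0-G_2)+\Gamma'>0$. There is no critical point.

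3. *The regime $0<\rho\le R$, $\rho\ne1$.* With $r=\delta_1\tau(\rho)$,
$$\partial_\rho f=\tau'e^{-\tau}\big(c_0-G_r+\delta_1\partial_rG_r\big).$$
At a critical point, therefore, $c_0/2\le G_r(\hat u)\le3c_0/2$. If the Hessian of $f$ were positive semidefinite there, $\hat u$ would be a second-order critical point of $G_r$. Theorem 3.2(1) excludes this.

4. *The sphere $\rho=1$.* Here $\partial_\rho f=0$ and $\partial_\rho^2f=4(c_0-G_0)$. A second-order critical point of $f$ is thus a critical point of $G_0$ with $G_0\le c_0$. By Theorem 3.2(2), it is $\pm e_1$. At $\pm e_1$ the radial second derivative is $4c_0$, the mixed derivatives vanish, and the spherical Hessian is positive definite.

5. *Global minimality.* The function $f$ is coercive, so it has a global minimizer. By the previous steps and evenness, the global minimizers are exactly $\pm e_1$. ∎

## Appendix A. Auxiliary estimates for Section 2

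**Lemma A.1.** *Let $L$ be admissible, and let the $a_j$ be i.i.d. with law $\nu^\psi$ for a fixed perturbation $\psi$. For fixed $n$, $\sup_{|u|\le\rho_2}|f-F^\psi|\to0$ in probability as $m\to\infty$. If $p=2$, the same holds as $m/n\to\infty$, uniformly in $n$.*

*Proof.* The first claim is the uniform law of large numbers for a continuous dominated family on a compact set.

Now let $p=2$ and $m/n\to\infty$. The first three coordinates of $a$ have a fixed law with finite moments. The others are standard Gaussian and independent of them. Hence $\frac1m\sum_ja_ja_j^{\top}-\mathbb Eaa^{\top}\to0$ in operator norm, in probability. Indeed, the $3\times3$ block converges by the law of large numbers. The Gaussian block has error $O_{\mathbb P}(\sqrt{n/m})$. The mixed block has expected squared Frobenius norm $O(n/m)$.

Let $\phi(z,y)$ be bounded and Lipschitz. By the matrix bound, the average of $\phi(a_j\cdot\hat u,y_j)$ is Lipschitz in $\hat u$ with a bounded constant, with probability tending to one. Hoeffding's inequality on a net of size $e^{Cn}$ shows that its difference from its mean tends to zero uniformly in $\hat u$.

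Finally, let $0\le\omega_K\le1$ be a Lipschitz cutoff, equal to $1$ for $|z|+y\le K$ and to $0$ for $|z|+y\ge2K$. The family $\{\omega_KL_\rho\}_{\rho\le\rho_2}$ is compact in the supremum norm. It is approximated by finitely many bounded Lipschitz functions, so its averages converge uniformly.

The remainder $(1-\omega_K)L_\rho$ is bounded in absolute value by $C(1+z^2+y^2)(1-\omega_K)$. This majorant is a quadratic polynomial minus a bounded Lipschitz function, so its average also converges uniformly. Its mean is $O(K^{-2})$ because fourth moments are bounded. Let $K\to\infty$. ∎

## Appendix B. Technical estimates for Section 3

Here $X$ and $W$ are independent standard Gaussians.

**Lemma B.1.** *Let $\{T_\omega\}$ be a finite union of families, each indexed by a bounded subset of a Euclidean space and satisfying*
$$|T_\omega(X,W)-T_{\omega'}(X,W)|\le C|\omega-\omega'|(1+X^2+W^2),$$
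$$|T_\omega(X,W)-T_\omega(X,W')|\le C(1+|X|+|W|+|W'|)\,|W-W'|.$$
*Suppose $\mathbb Ee^{-T_\omega}\le e^{-K}$ for all $\omega$, where $K\le1$. Let $\eta>0$. For $m\gtrsim n$, with probability at least $1-e^{-(K-3\eta)m}$, the bound (3.1) holds and $\langle T_\omega\rangle\ge\eta$ for all $\omega$ and $v$.*

*Proof.* For fixed $(\omega,v)$, Markov's inequality gives $\mathbb P(\langle T_\omega\rangle\le2\eta)\le e^{(2\eta-K)m}$. Under (3.1), Cauchy–Schwarz shows that $\langle T_\omega\rangle$ is Lipschitz in $(\omega,v)$, with a constant independent of $m$ and $n$. So it suffices to have $\langle T_\omega\rangle>2\eta$ on a net of size $e^{C'n}$. The failure probability is at most $e^{C'n+(2\eta-K)m}+e^{-2m}$, which is small enough for $m\gtrsim n$. ∎

Put $w=W/X$ and $\zeta=z/X=t+\sigma w$. The pair $(X,w)$ has density
$$\frac{|X|}{2\pi}\,e^{-X^2(1+w^2)/2}.\tag{B.1}$$
In particular, $w$ is standard Cauchy. Note that $e^{-c_*}=\sqrt{e/(2\pi)}=0.6577\ldots$

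**Lemma B.2.** *If $1<k\le\sqrt2$ and $0\le t\le1/k$, then $\mathbb P(|\zeta|\le k)<0.648<e^{-c_*}$.*

*Proof.* We have
$$\pi\,\mathbb P(|\zeta|>k)=\arctan\frac\sigma{k-t}+\arctan\frac\sigma{k+t}=\arctan\frac{2k\sigma}{k^2-1}.$$
Since $k\sigma\ge\sqrt{k^2-1}$, the last argument is at least $2/\sqrt{k^2-1}\ge2$. Finally, $(\arctan2)/\pi>0.352$. ∎

At $\delta=0$ we have $S=(\zeta^2-1)(1-X^2)$ and $B_{\sqrt2}=(\zeta^2-2)_+$. The next lemma says that mixing them costs nothing in the exponent.

**Lemma B.3.** *Let $0\le t\le1/\sqrt2$, $\lambda\ge0$, and $g=(\zeta^2-1)(1-X^2)+\lambda(\zeta^2-2)_+$. Then*
$$\min\big\{\mathbb Ee^{-Ng/2},\ \mathbb Ee^{-g/2}\big\}\le e^{-c_*}.$$

*Proof.* Define
$$w_0^2=\frac{2-3t^2}{\sigma^2},\qquad w_\pm=\frac{\sqrt2\mp t}\sigma,\qquad d=w_0^2-w_+^2=\frac{2\sqrt2\,t(1-\sqrt2t)}{\sigma^2}.$$
Then $\{\zeta^2>2\}=\{w>w_+\}\cup\{w<-w_-\}$, and $w_-^2\ge w_0^2$. We have $w_+\ge1$, because $w_+^2-1=(1-\sqrt2t)^2/\sigma^2$. We also have $0\le d\le2-\sqrt2$, because
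$$\sigma^2(2-\sqrt2-d)=(2+\sqrt2)t^2-2\sqrt2\,t+2-\sqrt2$$
has zero discriminant.

*Case 1: $(1+\lambda)d\le2.93$.* Almost everywhere,
$$Ng=(w^2-1)(1-X^2)+\lambda(w^2-w_0^2)\mathbf 1_{\zeta^2>2}.$$
Integrating out $X$ in (B.1) gives
$$\mathbb Ee^{-Ng/2}=\frac{\sqrt e}{2\pi}\int\exp\Big(-\frac{w^2}2-\frac\lambda2(w^2-w_0^2)\mathbf 1_{\zeta^2>2}\Big)dw.$$
At $\lambda=0$ this equals $e^{-c_*}$. On $w<-w_-$ the integrand decreases with $\lambda$. So it suffices to show $J(\lambda)\le J(0)$, where
$$J(\lambda)=w_+e^{w_+^2/2}\int_{w_+}^\infty e^{-w^2/2-\lambda(w^2-w_0^2)/2}\,dw.$$
This is clear if $d=0$. Otherwise define $\lambda_1\ge\lambda$ by $(1+\lambda_1)d=2.93$, and put $q=1/(1+\lambda_1)\le1/5$. The Gaussian tail bound gives
$$J(\lambda_1)\le\frac{e^{\lambda_1d/2}}{1+\lambda_1}=q\,e^{1.465(1-q)}\le\frac{e^{1.172}}5<0.646.$$
Since $w_+\ge1$,
$$J(0)=\int_0^\infty e^{-s-s^2/(2w_+^2)}\,ds\ge\int_0^\infty e^{-s-s^2/2}\,ds=0.6556\ldots$$
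The function $J$ is convex, so $J\le J(0)$ on $[0,\lambda_1]$.

*Case 2: $(1+\lambda)d>2.93$.* Put $s=\zeta^2-1$. Integrate out $X$ in (B.1), using $1+w^2-\zeta^2=(1-t\zeta)^2/\sigma^2$. This gives
$$2\pi\,\mathbb Ee^{-g/2}=\int\frac{2\sigma\,e^{-s/2-\lambda(s-1)_+/2}}{2+t^2s-2t\zeta}\,d\zeta.$$
Let $\xi=t^2/(2\sigma)$ and $\xi_0=1/\sqrt8$. Then $\xi\le\xi_0$ and $1/\sigma=\xi+\sqrt{1+\xi^2}$. We average over $\zeta\mapsto-\zeta$ and use $(2+t^2s)^2-4t^2\zeta^2=4\sigma^2+t^4s^2$. The result is
$$2\pi\,\mathbb Ee^{-g/2}=\int\mathcal K\,e^{-s/2-\lambda(s-1)_+/2}\,d\zeta,\qquad\mathcal K=\frac{1/\sigma+\xi s}{1+\xi^2s^2}=\frac{\sqrt{1+\xi^2}+\xi\zeta^2}{1+\xi^2s^2}.$$

On $|\zeta|\le\sqrt2$ we have $\xi^2s^2\le1/8$, and the numerator of $\mathcal K$ is at least $1$. Therefore
$$\mathcal K\le1+\tfrac12\xi^2+\xi\zeta^2-\tfrac89\xi^2s^2.$$
The integrals of $1$, $\zeta^2$ and $s^2$ against $e^{-s/2}d\zeta$ on this interval are, respectively,
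$$I=\sqrt{2\pi e}\,\operatorname{erf}(1)=3.48265\ldots,\qquad I-2\sqrt{2/e}=1.76712\ldots,\qquad2I-6\sqrt{2/e}=1.81872\ldots$$
So the interval contributes at most
$$3.48266+1.7672\,\xi+0.1247\,\xi^2\le3.4983+1.7672\,\xi.$$

On $|\zeta|>\sqrt2$ we use
$$\mathcal K\le\max_{b\ge0}\frac{\sqrt2+b}{1+b^2}=\frac{\sqrt2+\sqrt3}2.$$
By the Gaussian tail bound, this region contributes at most
$$\frac{\sqrt2+\sqrt3}2\cdot\frac{\sqrt{2/e}}{1+\lambda}\le\frac{1.35}{1+\lambda}\le0.461\,d.$$

It remains to compare $d$ with $\xi_0-\xi$. We have
$$\xi_0-\xi=\frac{(1-2t^2)(1+t^2)}{2\sqrt2\,\sigma(\sigma+\sqrt2t^2)},$$
and hence
$$\frac d{\xi_0-\xi}=\frac{8t}{1+\sqrt2t}\cdot\frac{1+\sqrt2t^2/\sigma}{1+t^2}\le2\sqrt2\cdot\frac43<3.78.$$
Since $0.461\times3.78<1.7672$, adding the two contributions gives
$$2\pi\,\mathbb Ee^{-g/2}\le3.4983+1.7672\,\xi_0<4.124.$$
This is smaller than $2\pi e^{-c_*}=\sqrt{2\pi e}=4.1327\ldots$ ∎
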